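\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\Val}{\mathsf{Val}}
\newcommand{\Tot}{\mathsf{Tot}}
\newcommand{\MV}{\mathsf{MV}}
\newcommand{\CVaR}{\mathsf{CVaR}}
\newcommand{\ERisk}{\mathsf{ERisk}}
\newcommand{\dirac}[1]{\mathsf{Dirac}(#1)}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\EXP}{\mathsf{EXPTIME}}
\newcommand{\NEXP}{\mathsf{NEXPTIME}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ap}[1]{\langle #1\rangle}

\title{Finite-Horizon Robust POMDPs:\\ A Complexity Dichotomy for Law-Invariant Risk Measures}
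\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a robust partially observable Markov decision process (RPOMDP), an agent sees only part of the state and an adversary selects the transition probabilities. Over a finite horizon, optimizing the standard risk measures of the total reward was known to be $\PSPACE$-hard and decidable. We show that the complexity is governed by one geometric property of the risk measure. We assume that the agent remembers its own actions and that the adversary sees the state.

First, we prove a \emph{dichotomy}. Fix a finite set of returns and any nonconstant, continuous, monotone, semialgebraic law-invariant risk measure. Comparing the value with a threshold, to exponentially many bits, is $\EXP$-complete if every mixture of acceptable laws is acceptable. It is $\NEXP$-complete in all other cases. Second, we settle the exact threshold problems for four standard measures, with arbitrary rewards. They are $\NEXP$-complete for conditional value-at-risk and mean-variance, and $\EXP$-complete for the expectation and entropic risk. Third, all these lower bounds hold when the agent observes nothing but its own actions, and the adversary only adds an arbitrarily small bias to one coin per play.
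\end{abstract}

\section{Introduction}
\label{sec:intro}

Partially observable Markov decision processes (POMDPs) describe planning with incomplete information about the state. With a finite horizon, maximizing the expected reward is $\PSPACE$-complete~\cite{PT}. Robust POMDPs (RPOMDPs)~\cite{Osogami,Bovy24} also allow for incomplete information about the model: transition probabilities range over uncertainty sets, and the agent plans against the worst choice. If the adversary only picks one of a list of models at the start, the problem stays in $\PSPACE$~\cite{Brice}. The authors of~\cite{Brice} leave open the case of an opponent who moves during the play.

An agent who guards against an unfavorable model will often guard against unfavorable outcomes too. Latha, Reji, \v{Z}ikeli\'c and Krishna~\cite{LRZK} therefore study RPOMDPs under \emph{law-invariant risk measures}, that is, arbitrary functions of the distribution of the return. Their main examples are the expectation ($\E$), mean-variance ($\MV$), conditional value-at-risk ($\CVaR$) and entropic risk ($\ERisk$). They prove that the finite-horizon problem is $\PSPACE$-hard and decidable for all four, and they ask for its exact complexity. Their bounds are the same for every measure, so they also leave open whether the choice of measure matters at all.

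We give a \emph{criterion that determines the complexity from the risk measure}. Call a law acceptable if its risk value reaches the threshold. If, for every threshold, mixtures of acceptable laws are acceptable, then the problem is $\EXP$-complete. A single violation of this condition makes it $\NEXP$-complete. The classification covers all nonconstant, continuous, monotone, semialgebraic measures on any fixed finite set of returns, with the value required to exponentially many bits. For example, the expectation is the only semialgebraic spectral risk measure on the easier side.

For the four measures of~\cite{LRZK} we treat exact thresholds and arbitrary rewards; see Table~\ref{tab:results}. The expectation and entropic risk can be optimized by linear programming on the tree of histories. For CVaR and mean-variance, no algorithm is polynomial in the size of this tree unless $\EXP=\NEXP$.

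The upper bounds assume that the agent remembers its actions and that the environment sees the state. The model of~\cite{LRZK} permits other information patterns as well, and our lower bounds apply to it unchanged. They use doubly exponentially small gaps, so they make no claim about coarse approximation.

The paper makes three contributions.
\begin{enumerate}
\item \emph{A dichotomy.} We classify the risk measures above into an $\EXP$-complete and an $\NEXP$-complete class (Theorem~\ref{thm:dich}).
\item \emph{Tight bounds for the standard measures.} We determine the complexity of the strict and non-strict threshold problems for $\E$, $\MV$, $\CVaR$ and $\ERisk$ (Theorem~\ref{thm:four}).
\item \emph{A geometric test for hardness.} We show that one suitable point on the boundary of the set of acceptable laws implies $\NEXP$-hardness, even against a very weak adversary (Theorem~\ref{thm:hard}).
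\end{enumerate}

\section{Preliminaries}
\label{sec:prelim}

For a finite set $Z$, the simplex of probability distributions on $Z$ is denoted by $\Delta(Z)$. A set or function is \emph{semialgebraic} if it is first-order definable over the ordered field $\R$ with rational constants. We abbreviate
\[
\omega_b=2^{-2^b}.
\]

\subsection{Robust POMDPs}

\paragraph{RPOMDPs.} We use the model of~\cite{LRZK}. An RPOMDP has finite sets $S$ of states and $A$ of actions, an initial state $s_0$, and rewards $r\colon S\times A\times S\to\Q$. The agent and the environment each have an observation function on $S$. Each pair $(s,a)$ has an uncertainty set $\conv(V_{s,a})$, where $V_{s,a}\subseteq\Delta(S)$ is a finite list of rational distributions.

\paragraph{Semantics.} In each step, the agent's strategy $\sigma$ draws an action according to the agent's observations so far. The environment's strategy $\pi$ selects a point of each uncertainty set according to its own observations so far. The point selected for the current state and action generates the next state. The \emph{return} $\Tot_N$ is the sum of the first $N$ rewards. We consider only histories whose transitions have positive probability under some vertex. The RPOMDP is \emph{$Z$-valued} if the returns of all such histories of length $N$ lie in $Z$.

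\paragraph{Assumptions.} An RPOMDP is \emph{one-sided} if the agent's observation after a transition determines the action just played, and the environment's observation function is injective. So the agent has perfect recall and the environment knows the whole history. This is the information pattern of one-sided stochastic games~\cite{Horak}.

\subsection{Threshold problems}

A \emph{law-invariant risk measure} $\Psi$ assigns a number to each law of the return. Let $\LL(\sigma)$ be the set of laws of $\Tot_N$ that the environment can induce against $\sigma$. The value is
\[
\Val=\sup_\sigma\ \inf_{\mu\in\LL(\sigma)}\Psi(\mu).
\]
The measure $\Psi$ is fixed. The input is an RPOMDP, a horizon $N$ and a rational $c$. As in~\cite{PT,Brice}, the horizon is written in unary. Rationals are written in binary.
\begin{itemize}
\item The \textbf{threshold problems} ask whether $\Val\ge c$, and whether $\Val>c$.
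\item The \textbf{gap problem} has a further input $b$ in unary. It asks whether $\Val>c$, under the promise $|\Val-c|\ge\omega_b$.
\end{itemize}
The gap problem is the decision version of computing $2^b$ bits of the value. It reduces to both threshold problems. All our reductions are polynomial-time many-one reductions.

\section{The Geometry of Law-Invariant Risk Measures}
\label{sec:geom}

\paragraph{Examples.} For a return $X$ and rationals $\lambda>0$, $\alpha\in(0,1)$ and $\theta\neq0$, the measures of~\cite{LRZK} are $\E X$ and
\[
\MV_\lambda=\E X-\lambda\operatorname{Var}X,\qquad
\CVaR_\alpha=\max_{q\in\R}\bigl\{q-\tfrac1\alpha\E(q-X)^+\bigr\},\qquad
\ERisk_\theta=\tfrac1\theta\log\E e^{\theta X}.
\]

\begin{definition}[Tame and quasi-concave measures]
Let $Z\subseteq\Q$ be finite. The measure $\Psi$ is \emph{tame on $Z$} if its restriction to $\Delta(Z)$ is real-valued, nonconstant, continuous, semialgebraic, and nondecreasing for first-order stochastic dominance. It is \emph{quasi-concave on $Z$} if $\{\mu\in\Delta(Z):\Psi(\mu)\ge c\}$ is convex for every $c$.
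\end{definition}

Quasi-concavity refers to mixing laws, not to averaging random variables. It says that a lottery between two acceptable prospects is acceptable. CVaR is concave as a function of random variables, but it is not quasi-concave in this sense.

The finite-horizon lower bound of~\cite{LRZK} evaluates $\Psi$ on Bernoulli laws. On this segment, monotone measures all have the same shape. To tell them apart, we evaluate $\Psi$ on a plane.

\begin{definition}[Crossing and reflex points]
\label{def:points}
Below, $c$ is rational, $\mu\colon U\to\Delta(Z)$ is affine with rational coefficients, and $\Psi\circ\mu$ is continuous.
\begin{itemize}
\item $\Psi$ has a \emph{crossing point} on $Z$ if there are such $c,\mu$, with $U$ a compact interval around a number $t^*$, for which $\Psi(\mu(t))-c$ has the sign of $t-t^*$. Here $t^*$ must be algebraic or $\pm1/e$.
\item $\Psi$ has a \emph{reflex point} on $Z$ if there are such $c,\mu$, with $U$ a compact square around an algebraic point $(s^*,t^*)$, and a rational $\gamma>0$, for which on $U$
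\begin{align}
t+\gamma s^2>t^*+\gamma (s^*)^2&\ \Longrightarrow\ \Psi(\mu(s,t))>c,\tag{R1}\\
s=s^*\text{ and }t<t^*&\ \Longrightarrow\ \Psi(\mu(s,t))<c.\tag{R2}
\end{align}
\end{itemize}
\end{definition}

Near a reflex point, the unacceptable laws form a bump that protrudes into the acceptable ones.

\begin{lemma}[Existence of crossing and reflex points]
\label{lem:points}
\begin{enumerate}
\item[(a)] If $\Psi$ is tame on $Z$, it has a crossing point on $Z$.
\item[(b)] If $\Psi$ is tame and not quasi-concave on $Z$, it has a reflex point on $Z$.
\item[(c)] On suitable sets of three returns, $\E$, $\ERisk_\theta$, $\MV_\lambda$ and $\CVaR_\alpha$ have crossing points, and $\MV_\lambda$ and $\CVaR_\alpha$ have reflex points.
\end{enumerate}
\end{lemma}

\section{From Computations to RPOMDPs}
\label{sec:red}

We encode a computation in an exponentially long chain of linear constraints, and then make the agent describe a solution of the chain. Complete proofs are in the appendix.

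\subsection{Staircase programs}

\begin{definition}[Staircase program]
A \emph{staircase program} of depth $n$ and dimension $d$ is a list of constraints $(\mathsf p,\ell)$. Here $\mathsf p\in\{0,1,*\}^n$ is a pattern and $\ell\colon\R^d\times\R^d\to\R$ is a rational affine function. For $\eta\ge0$, an \emph{$\eta$-solution} is a sequence $v_0,\dots,v_{2^n}\in[0,1]^d$ such that
\[
\ell(v_k,v_{k+1})\ge-\eta\qquad\text{whenever the $n$-bit expansion of $k<2^n$ matches $\mathsf p$.}
\]
A \emph{solution} is a $0$-solution. The \emph{norm} is the least integer $H\ge1$ that bounds, for each $\ell$, the sum of the absolute values of its coefficients, including the constant term.
\end{definition}

An equation is a pair of constraints. A coordinate with range $[-1,1]$ is obtained by an affine substitution. Programs of different depths can be run side by side, by prefixing the shorter patterns with zeros. In the next two lemmas, the name of a coordinate stands for its value in $v_0$.

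\begin{lemma}[Encoding computations]
\label{lem:comp}
Let $L\in\NEXP$. From a word $\xi$, one can compute in polynomial time a staircase program with coordinates $y,z$, an integer $K_0$, and an integer $b_0$ in unary, such that:
\begin{enumerate}
\item[(a)] if $\xi\in L$, some solution has $z=y^2$;
\item[(b)] if $\xi\notin L$, every $\eta$-solution has $z-y^2+K_0\eta\ge\omega_{b_0}$.
\end{enumerate}
If $L\in\EXP$, the conclusion of (b) can be replaced by $K_0\eta\ge\omega_{b_0}$.
\end{lemma}

The idea is to store a whole tape as a point on the parabola $z=y^2$. Appending a bit has a linear relaxation, and a fractional bit moves the point strictly above the parabola. Thus a single nonconvex condition, $z\le y^2$ at the start, forces all bits of the computation to be integral.

The gap $\omega_{b_0}$ is too small to write down, and a reflex point may be irrational. The program must therefore compute such constants itself.

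\begin{lemma}[Encoding constants]
\label{lem:const}
Let $x$ be the constant $1$ or a coordinate, and let $b\ge1$ and $J$ be given in unary. In each of the following cases, one can compute in polynomial time a staircase program and an affine function $\ap{\cdot}$ of $v_0$.
\begin{enumerate}
\item[(a)] Fix an integer $i\ge1$. Then $\ap{\omega_b^ix}$ is a coordinate, and every $\eta$-solution has $|\ap{\omega_b^ix}-\omega_b^ix|\le2^{O(b)}\eta$.
\item[(b)] Fix a real algebraic $\beta$, or let $\beta=\pm1/e$ and $x=1$. Let $J$ exceed a constant depending on $\beta$, and put $\kappa=2^{-J}$. Then $\ap{\beta x}=\bar\beta x+\kappa w$, where $\bar\beta$ is rational, $|\bar\beta-\beta|\le\kappa$, and $w$ is a coordinate with range $[-1,1]$. Every $\eta$-solution has $|\ap{\beta x}-\beta x|\le\kappa(\omega_b+2^{O(b)}\eta)$.
\end{enumerate}
In both cases, for every value of $x$, some solution has error zero. The depth, dimension and number of constraints are $O(b)$ and the norm is $2^{O(b)}$. None of the implied constants depends on $J$.
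\end{lemma}

\subsection{From staircase programs to RPOMDPs}

Fix a rational $\varepsilon\in(0,\frac12]$.

\begin{definition}[Elementary RPOMDP]
A one-sided RPOMDP is \emph{elementary} if it has the following properties.
\begin{itemize}
\item \emph{Actions and observations.} $A=\{0,1\}$. The agent observes only the time and its own last action.
\item \emph{Uncertainty.} Each uncertainty set is a singleton, or has two successors with probabilities $(p,1-p)$, $p\in[\frac12,\frac12+\varepsilon]$. Every play meets at most one set of the second kind.
\end{itemize}
\end{definition}

It is convenient to postpone the choice of rewards. In a \emph{labelled} RPOMDP, each state reached at the horizon carries a label in $\Q^2$.

\begin{lemma}[Simulation]
\label{lem:sim}
Given a staircase program, an integer $K\ge1$, and rational affine maps $\varphi_0,\varphi_1\colon\R^d\to\R^2$, one can construct in polynomial time a labelled elementary RPOMDP such that:
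\begin{enumerate}
\item[(a)] For every solution, there is an agent strategy against which every expected label has the form $\varphi_0(v_0)+\zeta\varphi_1(v_0)+(0,u)$, with $\zeta\in[0,1]$ and $u\ge0$.
\item[(b)] For every agent strategy, there are $\eta\ge0$ and an $\eta$-solution such that, for each $\zeta\in[0,1]$, the environment can induce the expected label $\varphi_0(v_0)+\zeta\varphi_1(v_0)-(0,K\eta)$.
\end{enumerate}
The magnitude of the labels is bounded by a polynomial in $2^n$, $d$, $H$, $K$, the number of constraints, and the magnitudes of the coefficients of $\varphi_0,\varphi_1$.
\end{lemma}

The agent announces vectors through the probabilities of its actions. It announces the endpoints and the midpoint of the chain, picks one half at random, and repeats. The environment can bet, unseen, that an announcement is inconsistent.

\subsection{The hardness theorem}

\begin{theorem}[Hardness]
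\label{thm:hard}
For elementary $Z$-valued RPOMDPs, both threshold problems are
\begin{enumerate}
\item[(a)] $\EXP$-hard if $\Psi$ has a crossing point on $Z$;
\item[(b)] $\NEXP$-hard if $\Psi$ has a reflex point on $Z$.
\end{enumerate}
If $\Psi$ is semialgebraic on $\Delta(Z)$, the same bounds hold for the gap problem.
\end{theorem}

\begin{proof}[Proof sketch]
For (b), suppose that the reflex point is the origin. Up to scaling, we let the environment choose a law on the segment $\zeta\mapsto(\zeta-y,\ \delta(\zeta y-z))$, where $\delta$ is doubly exponentially small. The agent must keep this nearly horizontal segment clear of the bump. The segment passes the tip of the bump at height $\delta(y^2-z)$, which supplies the nonconvex condition of Lemma~\ref{lem:comp}.
\end{proof}

By~\cite[Theorem~1]{LRZK}, these lower bounds also hold for alternating partially observable stochastic games.

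\section{The Complexity Landscape}
\label{sec:land}

\begin{table}[t]
\caption{Finite-horizon one-sided RPOMDPs. The first two rows concern both exact threshold problems with arbitrary rewards. The last two concern the gap problem with returns in a fixed set $Z$.}
\label{tab:results}
\centering
\begin{tabular}{lll}
\toprule
Risk measure & Bounds in~\cite{LRZK} & This paper\\
\midrule
$\E$, $\ERisk_\theta$ & $\PSPACE$-hard, decidable & $\EXP$-complete\\
$\MV_\lambda$, $\CVaR_\alpha$ & $\PSPACE$-hard, decidable & $\NEXP$-complete\\
\midrule
tame, quasi-concave & --- & $\EXP$-complete\\
tame, not quasi-concave & --- & $\NEXP$-complete\\
\bottomrule
\end{tabular}
\end{table}

\subsection{The dichotomy}

For the upper bounds, we must evaluate a given agent strategy. The environment has doubly exponentially many deterministic strategies, and minimizing $\Psi$ over their laws need not be a convex problem. The next lemma shows that $\LL(\sigma)$ nevertheless has only exponentially many vertices.

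\begin{lemma}[Few faces]
\label{lem:faces}
Fix $d$. Suppose that a polytope in $\R^d$ is built from points by an expression of depth $D\ge1$, with the binary operations $P+Q$ and $\conv(P\cup Q)$. Then it has at most $2^{O(D^d)}$ faces.
\end{lemma}

\begin{theorem}[Dichotomy]
\label{thm:dich}
Let $Z\subseteq\Q$ be finite and let $\Psi$ be tame on $Z$. The gap problem for one-sided $Z$-valued RPOMDPs is $\EXP$-complete if $\Psi$ is quasi-concave on $Z$, and $\NEXP$-complete otherwise.
\end{theorem}

\begin{proof}[Proof sketch]
Lemma~\ref{lem:points} and Theorem~\ref{thm:hard} give the lower bounds. By Lemma~\ref{lem:faces}, a guessed strategy can be checked in exponential time. If $\Psi$ is quasi-concave, the successful strategies form a convex set and the check is a separation oracle for it.
\end{proof}

A \emph{spectral} risk measure~\cite{Acerbi} of a return $X\ge0$ has the form $\int_0^\infty h(\Prob(X>q))\,dq$. Here $h$ is continuous, convex and nondecreasing, with $h(0)=0$ and $h(1)=1$. Examples are CVaR and its convex combinations with the expectation.

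\begin{corollary}
\label{cor:spectral}
For every spectral risk measure other than $\E$ with semialgebraic $h$, the gap problem for one-sided $\{0,1,2,3\}$-valued RPOMDPs is $\NEXP$-complete.
\end{corollary}

\subsection{The four standard measures}

\begin{theorem}[Exact thresholds]
\label{thm:four}
Fix rationals $\lambda>0$, $\alpha\in(0,1)$ and $\theta\ne0$. For one-sided RPOMDPs with arbitrary rational rewards, both threshold problems are
\begin{enumerate}
\item[(a)] $\EXP$-complete for $\E$ and for $\ERisk_\theta$;
\item[(b)] $\NEXP$-complete for $\MV_\lambda$ and for $\CVaR_\alpha$.
\end{enumerate}
The lower bounds hold for elementary RPOMDPs with three possible returns.
\end{theorem}

\begin{proof}[Proof sketch]
The value for an expected utility is the optimum of a linear program of exponential size. For entropic risk, a transcendence measure for $e$ bounds the precision needed to find its sign. For mean-variance and CVaR, the program depends on one real parameter, and we guess its optimal basis.
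\end{proof}

\subsection{The role of uncertainty and recall}

The split in Theorem~\ref{thm:dich} needs both an adversary and an agent who remembers its actions.

\begin{proposition}
\label{prop:role}
\begin{enumerate}
\item[(a)] Let $\Psi$ be tame on $Z$. For one-sided $Z$-valued RPOMDPs whose uncertainty sets are singletons, both threshold problems are in $\PSPACE$.
\item[(b)] If the agent need not observe its own actions, as in~\cite{LRZK}, both threshold problems are $\NEXP$-hard for every $\Psi$ with a crossing point. This includes $\E$ and $\ERisk_\theta$.
\end{enumerate}
\end{proposition}

\section{Related Work}

The closest work is~\cite{LRZK}, from which we take the model, the framework of law-invariant measures, and the question. RPOMDPs originate in~\cite{Osogami}, and their game semantics is studied in~\cite{Bovy24}. Finite-horizon complexity results for POMDPs with several fixed environments appear in~\cite{Brice,Bovy26}. Variance criteria in fully observable models are studied in~\cite{MT,PSB}. Refereed games with private communication for both players capture $\EXP$~\cite{FK}, and decentralized POMDPs are $\NEXP$-complete~\cite{BGIZ}. Our $\NEXP$ lower bound has a different source, since it uses one agent with perfect recall and a fully informed opponent.

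Several ingredients are classical. The recursion on midpoints is that of Stockmeyer and Meyer~\cite{SM}; Fischer and Rabin~\cite{FR} used such a recursion to define doubly exponential numbers by real addition. The relaxation of a product is McCormick's~\cite{McCormick}. That one nonconvex quadratic term can force many variables to be Boolean goes back to~\cite{PV,Matsui}. We need a version with few variables per step and a singly exponential error bound. The upper bounds use the sequence form~\cite{KMS}, which already gives the $\EXP$ upper bound for the expectation, and the variational formula for CVaR~\cite{RU}. For planar projections, a bound of the kind in Lemma~\ref{lem:faces} is due to Hrube\v{s} and Yehudayoff~\cite{HY}.

\section{Conclusion}

For tame risk measures, finite-horizon one-sided RPOMDPs are complete for deterministic or for nondeterministic exponential time, according to whether acceptability is preserved by mixing. For the four standard measures, the same split holds for exact thresholds and arbitrary rewards.

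We leave three questions open. For quasi-concave measures with curved level sets, our $\EXP$ bound covers the gap problem but not exact equality with the threshold. Without the one-sided assumption, we have only lower bounds. Finally, we do not know whether the choice of risk measure matters when polynomially many bits of the value suffice.

\appendix

\section*{Overview of the Appendix}

Appendix~\ref{app:geom} finds the crossing and reflex points. Appendix~\ref{app:red} contains the reductions. Appendix~\ref{app:land} contains the upper bounds and the remaining proofs. We use two standard facts of real algebraic geometry.
\begin{enumerate}
\item[(F1)] \emph{Growth}~\cite[Section~2.6]{BCR}. If a semialgebraic function $f$ is positive for small $\rho>0$, then for some integer $k$ we have $f(\rho)\ge\rho^k$ for all small $\rho>0$. A continuous semialgebraic function on a compact set is H\"older continuous.
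\item[(F2)] \emph{Effectivity}~\cite{BPR}. A nonempty semialgebraic set contains a point with algebraic coordinates. For a fixed first-order formula with rational parameters, truth can be decided in time polynomial in their bit size. If such a formula defines a nonempty open set, a rational point of the set can also be found in polynomial time.
\end{enumerate}

\section{Proofs for Section~\ref{sec:geom}}
\label{app:geom}

\begin{proof}[Proof of Lemma~\ref{lem:points}]
Let $\mu_-=\dirac{\min Z}$ and $\mu_+=\dirac{\max Z}$. These are the least and the greatest law for stochastic dominance.

\emph{(a)} The function $t\mapsto\Psi((1-t)\mu_-+t\mu_+)$ is continuous, nondecreasing, nonconstant and semialgebraic. It takes only finitely many values more than once. Choose any other rational $c$ strictly between its extreme values. This $c$ is attained at a single point $t^*\in(0,1)$, which is algebraic.

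\emph{(b)} Call a value \emph{flat} if $\Psi$ takes it on a nonempty open subset of $\Delta(Z)$. The flat values form a countable semialgebraic set, hence a finite one. By assumption and continuity, there are rational laws $\mu_0,\mu_1$ with full support and a rational non-flat $c$ with the following property: $\Psi>c$ at $\mu_0$ and $\mu_1$, and $\Psi<c$ somewhere on the segment between them. Put
\[
\mu(s,t)=(1-s-t)\mu_0+s\mu_1+t\mu_+\qquad\text{on }T=\{s,t\ge0,\ s+t\le1\}.
\]
Let $B\subseteq T$ be the compact set where $\Psi\circ\mu\le c$. By monotonicity, $B$ misses the sides $s=0$ and $s+t=1$. By continuity, it contains a point with second coordinate $t_0>0$.

Choose a rational $\gamma\in(0,t_0)$. On the side $t=0$ we have $t+\gamma s^2\le\gamma<t_0$. So all maximizers of $t+\gamma s^2$ over $B$ are interior points of $T$. By (F2), one of them, $(s^*,t^*)$, is algebraic. Let $U\subseteq T$ be a square around it. Maximality gives (R1).

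For (R2), let $t<t^*$. Then $\mu(s^*,t^*)-\mu(s^*,t)=(t^*-t)(\mu_+-\mu_0)$. Since $\mu_0$ has full support, this difference strictly increases every nontrivial upper tail probability. Hence the laws that lie between these two in the dominance order contain an open set. If $\Psi(\mu(s^*,t))\ge c$, then $\Psi=c$ on that set, because $\Psi(\mu(s^*,t^*))\le c$. This is impossible, as $c$ is not flat.

\emph{(c)} The expectation is covered by (a).

For $\ERisk_\theta$, let the returns $\pm1/|\theta|$ have probabilities $p_\pm$, put the remaining mass on $0$, and take $c=0$. If $\theta>0$, then $\E e^{\theta X}-1=(e-1)(p_+-p_-/e)$. So $p_-=\frac12$, $p_+=\frac t2$ gives a crossing point at $t^*=1/e$. If $\theta<0$, then $\E e^{\theta X}-1=(e-1)(p_--p_+/e)$, and $\ERisk_\theta$ has the opposite sign. So $p_+=\frac12$, $p_-=-\frac t2$ gives a crossing point at $t^*=-1/e$.

For $\MV_\lambda$, let $\mu(s,t)$ be the law on $\{-1,0,1\}$ with mean $s$ and second moment $\frac12+\frac s\lambda-t$. It exists near the origin, and
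\[
\MV_\lambda(\mu(s,t))=-\tfrac\lambda2+\lambda(t+s^2).
\]

For $\CVaR_\alpha$, give the returns $0$ and $1$ the probabilities $\alpha(\frac12+s-t)$ and $\alpha(\frac12-3s+t)$, and put the remaining mass on $2$. The maximum defining CVaR is attained at some $q\in\{0,1,2\}$. The three values are $0$, $\frac12+t-s$ and $\frac12+t+s$. So near the origin
\[
\CVaR_\alpha(\mu(s,t))=\tfrac12+t+|s|.
\]
In both cases the origin is a reflex point with $\gamma=1$, and setting $s=0$ gives a crossing point.
\end{proof}

\section{Proofs for Section~\ref{sec:red}}
\label{app:red}

\subsection{Proof of Lemma~\ref{lem:comp}}

\paragraph{Sweeping machines.} A sweeping machine has a tape of $W=2^m-1$ bits, a register $q$ of polynomially many bits, and a Boolean circuit $F$. The register is initially zero. A sweep visits the cells from left to right, and replaces the register $q$ and the current cell $g$ by $(q',g')=F(q,g)$. The machine accepts if the first bit of $q$ is $1$ after $2^m$ sweeps.

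From $\xi$ we can compute, in polynomial time, a machine with $m=\poly(|\xi|)$ that accepts some initial tape if and only if $\xi\in L$. To see this, take a deterministic one-tape verifier for $L$ with a binary tape alphabet and exponential running time. The register holds a position counter, a sweep counter, and the verifier's state and head position. The first sweep writes $\xi$ and clears all other cells except those of the certificate. Each later sweep performs one step of the verifier. If $L\in\EXP$, there is no certificate and the initial tape is irrelevant.

\paragraph{Appending a bit.} Let the code of the empty word be $0$. If a word has code $x$, let its extension by the bit $g$ have code $(x+3g)/4$. Codes lie in $[0,1]$, and different words of the same length have different codes.

We say that the pair $(x',\hat x')$ arises from $(x,\hat x)$ by \emph{pushing} $g\in[0,1]$ if, with an auxiliary coordinate $w\in[0,1]$,
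\[
x'=\frac{x+3g}4,\qquad \hat x'=\frac{\hat x+6w+9g}{16},\qquad x+g-1\le w\le\min\{x,g\}.
\]
The \emph{defect} of a pair is $D=\hat x-x^2$. We have
\[
w-gx\ge\max\{-gx,\,-(1-g)(1-x)\}\ge-g(1-g),
\]
using the first term if $x\le1-g$ and the second otherwise. Therefore
\begin{equation}
\label{eq:defect}
16D'=D+6(w-gx)+9g(1-g)\ \ge\ D+3g(1-g).
\end{equation}
If $g\in\{0,1\}$, then $w=gx$ is forced and $D'=D/16$.

\paragraph{The program.} The depth is $2m$, and we write $k=2^mi+j$ with $0\le j\le W$. A vector contains three pairs $\mathsf{Old}=(y,z)$, $\mathsf{In}$ and $\mathsf{Out}$. It also contains the register, the bits $g,g'$, the gate values of $F$, and two auxiliary coordinates. The constraints are as follows.
\begin{itemize}
\item If $j=0$, then $\mathsf{In}=\mathsf{Out}=(0,0)$.
\item If $j<W$, then $g$ is pushed on $\mathsf{In}$, $g'$ is pushed on $\mathsf{Out}$, and $\mathsf{Old}$ is copied to the next vector. The next register and $g'$ are the outputs of $F(q,g)$. Negation gates are linear equations, and conjunction gates use the inequalities displayed for $w$. On Boolean inputs these force the correct gate values.
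\item If $j=W$, then $\mathsf{In}=\mathsf{Old}$. The next $\mathsf{Old}$ equals the current $\mathsf{Out}$, and the register is copied.
\item If $k=0$, the register is zero. If $k=2^{2m}-1$, its first bit is $1$.
\end{itemize}
Each of these conditions on $k$ is a union of at most $m$ patterns. An accepting run gives a solution in which every pair consists of a code and its square. This proves (a).

\paragraph{Exact solutions.} Consider a solution with $z\le y^2$ in $v_0$. In the first sweep, the defect of $\mathsf{In}$ starts at $0$. By~\eqref{eq:defect} it stays nonnegative, and it is positive from the first fractional $g$ on. At the end of the sweep it equals $z-y^2\le0$. So all the $g$ are Boolean, and they spell an initial tape.

The circuit is then evaluated correctly. Hence $\mathsf{Out}$ ends as the code of the next tape together with its square. The same argument applies to the next sweep, and injectivity of the code shows that the bits read there are those of this tape. By induction, the solution describes an accepting run. So if $\xi\notin L$, every solution has $z>y^2$.

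\paragraph{Approximate solutions.} In an $\eta$-solution, the errors in $\hat x'$, $x'$ and $w$ lower the bound on $D'$ in~\eqref{eq:defect} by at most $\eta$, $2\eta$ and $6\eta/16$. Thus $D'\ge D/16-4\eta$. The defect of $\mathsf{In}$ is initially at least $-\eta$, so it is at least $-5\eta$ throughout the first sweep.

Each of $y,z$ in $v_0$ differs by at most $2^m\eta$ from the corresponding entry of $\mathsf{In}$ in $v_W$. It follows that $z-y^2\ge-5\eta-3\cdot2^m\eta\ge-8\cdot2^m\eta$. Put $K_0=9\cdot2^m$. Then $z-y^2+K_0\eta>0$ whenever $\eta>0$.

\paragraph{The gap.} Let $\xi\notin L$. The pairs consisting of a number $\eta\in[0,H]$ and an $\eta$-solution form a nonempty polytope. It is defined by exponentially many inequalities with coefficients of polynomial bit size. The function $z-y^2+K_0\eta$ is concave and positive on it, so its minimum is attained at a vertex.

By Cramer's rule, the coordinates of this vertex have a common denominator $Q\le2^{2^{\poly(|\xi|)}}$. So the minimum is at least $Q^{-2}\ge\omega_{b_0}$, for a polynomial $b_0$. For $\eta>H$ the function exceeds $1$. This proves (b).

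If $L\in\EXP$, add the equations $y=z=0$ for $v_0$. Part (a) holds with the all-zero tape. Every $\eta$-solution now has $z-y^2\le\eta$, so the last claim follows after increasing $K_0$ by one. \qed

\subsection{Proof of Lemma~\ref{lem:const}}

Let $M=2^n$ be the length of the program under construction.

\paragraph{Powers of $\omega_b$.} Take $n=b$. Copy $x$ from $v_0$ to $v_M$ in a fresh coordinate. Require that $w_M$ equals this copy and that $w_k=2^{-i}w_{k+1}$. Then $w_0=\omega_b^ix$, with error $O(M\eta)$ in an $\eta$-solution.

\paragraph{Algebraic numbers.} Let $P$ be the minimal polynomial of $\beta$, and let $h$ be its degree. Compute a rational $\bar\beta$ such that $\rho=(\beta-\bar\beta)/\kappa$ satisfies $|\rho|\le\frac18$. Expand $P(\bar\beta+\kappa\rho)=0$ and divide by $\kappa P'(\bar\beta)$. This gives
\[
\rho=c_0+\sum_{j=2}^hc_j\rho^j,\qquad c_j=-\frac{P^{(j)}(\bar\beta)\,\kappa^{j-1}}{j!\,P'(\bar\beta)}\in\Q.
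\]
Since $P'(\beta)\neq0$, for large $J$ we have $\sum_{j\ge2}|c_j|\le\frac14$. The equation then gives $|c_0|\le\frac14$.

Let $v_k$ hold a window $(w_k,\dots,w_{k+h})\in[-1,1]^{h+1}$, and require consecutive windows to agree on their overlap. Impose $w_0=x$ and
\[
w_{k+1}=c_0w_k+\sum_{j=2}^hc_jw_{k+j}\qquad(0\le k<M).
\]
The output is $w=w_1$. The sequence $w_k=\rho^kx$ is a solution with error zero.

In an $\eta$-solution, the copies of any $w_k$ differ by $O(\eta)$. Let $E_i$ be the largest value of $|w_k-\rho^kx|$ over all copies with $k\le i$. Then $E_i\le2$, and $E_i\le\frac12E_{i+h}+O(\eta)$ for $i\le M$. Hence $E_1\le2^{1-\lfloor M/h\rfloor}+O(\eta)$. A depth $n=b+O(1)$ makes the first term at most $\omega_b$.

\paragraph{The number $1/e$.} Let $u_r=\sum_{i\ge0}(-1)^ir!/(r+i)!\in[0,1]$. Then $(r+1)(1-u_r)=u_{r+1}$. Let $r$ be the least even integer with $r\ge\max\{4,J\}$, and put $\bar\beta=\sum_{i<r}(-1)^i/i!$. Then $1/e=\bar\beta+u_r/r!$ and $1/r!\le\kappa$.

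Take $n=b$ and impose, for $w_k\in[0,1]$,
\[
\tfrac1r\bigl((r+k+1)(1-w_k)-w_{k+1}\bigr)=0.
\]
Here $k(1-w_k)$ is written as $\sum_j2^jh_j$, with coordinates $h_j$ in $v_k$. We require $h_j=1-w_k$ if bit $j$ of $k$ is $1$, and $h_j=0$ otherwise. The norm is $O(M)$, and $w_k=u_{r+k}$ is a solution.

In an $\eta$-solution, the errors $E_k=|w_k-u_{r+k}|\le1$ satisfy $E_k\le\frac14E_{k+1}+(M+1)\eta$. So $E_0\le\omega_b+O(M\eta)$. The output is a coordinate $w$ constrained by $w=w_0/(\kappa\,r!)$. For $-1/e$, negate $\bar\beta$ and $w$. \qed

\subsection{Proof of Lemma~\ref{lem:sim}}
\label{app:sim}

\paragraph{Tests.} Suppose that the agent plays bits $a_1,\dots,a_T$. A \emph{test} consists of a time $2\le t<T$, a pattern on $a_1,\dots,a_t$, and a polynomial in $a_{t+1},\dots,a_T$ with coefficients in $\Q^2$. Let $(t_j,\mathsf p_j,f_j)$, $1\le j\le m$, be tests, and let $f_0$ be one more polynomial. We first build a labelled elementary RPOMDP in which the expected labels available to the environment are exactly
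\begin{equation}
\label{eq:tests}
\E\Bigl[f_0(a)+\sum_{j=1}^m\zeta_j(a_1,\dots,a_{t_j})\,\mathbf 1[a\text{ matches }\mathsf p_j]\,f_j(a)\Bigr],
\end{equation}
where the $\zeta_j$ are arbitrary functions with values in $[0,1]$.

Every state records the time and the last action. The first transition selects a hidden branch $j\in\{0,\dots,m\}$ uniformly. Let $m_j$ be the number of monomials of $f_j$. Branch $j\ge1$ proceeds as follows.
\begin{enumerate}
\item Up to time $t_j$, the state records whether the actions match $\mathsf p_j$.
\item The transition after $a_{t_j}$ draws a sign $\varsigma\in\{+1,-1\}$. If the pattern is matched, the probability of $+1$ is uncertain in $[\frac12,\frac12+\varepsilon]$. Otherwise it is $\frac12$.
\item The next transition selects a monomial of $f_j$ uniformly. From this transition on, the state records the product of the variables of the monomial played so far.
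\item The final label is the value of the monomial, with its coefficient, times $(m+1)m_j\varsigma/(2\varepsilon)$.
\end{enumerate}
Branch $0$ selects a monomial of $f_0$ at once, and its label is $(m+1)m_0$ times the value. The number of states is polynomial.

The agent's observations reveal none of the hidden choices. So the distribution of $a$ depends only on its strategy, and every distribution is possible. In branch $j$, the history at the uncertain transition is determined by $a_1,\dots,a_{t_j}$. Given these bits, the sign is independent of the later bits and of the monomial. If the pattern is matched, the environment can give the sign any conditional mean $2\varepsilon\zeta_j\in[0,2\varepsilon]$. This proves~\eqref{eq:tests}.

\paragraph{The tests for a staircase program.} The agent plays two dummy bits, followed by
\[
L_0C_0R_0\ \ g_1\ \ L_1C_1R_1\ \ g_2\ \cdots\ g_n\ \ L_nC_nR_n .
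\]
Here $L_i,C_i,R_i\in\{0,1\}^d$ and the $g_i$ are single bits. Let $\tau_i$ be the time just before $L_i$. We use the following scalar tests, which we call \emph{checks}. At each time $\tau_i$ with $i<n$, with the trivial pattern, we check both signs of $2g_{i+1}-1$ and of each coordinate of
\begin{align*}
&2(1-g_{i+1})L_{i+1}-L_i, &&2(1-g_{i+1})R_{i+1}-C_i,\\
&2g_{i+1}L_{i+1}-C_i, &&2g_{i+1}R_{i+1}-R_i.
\end{align*}
At time $\tau_n$, for each constraint $(\mathsf p,\ell)$, we check $\ell(L_n,R_n)$ with the pattern $\mathsf p$ on $g_1\cdots g_n$.

Put $\Gamma=2^{n+1}(2n+1)H$ and multiply every check by the vector $(0,K\Gamma)$. Add the test $\varphi_1(L_0)$ at time $\tau_0$, and let $f_0=\varphi_0(L_0)$. The bound on the labels follows from the construction.

To a word $w\in\{0,1\}^i$, read as a binary number, we assign the interval $I_w=[2^{n-i}w,\,2^{n-i}(w+1)]$. Its two halves are $I_{w0}$ and $I_{w1}$.

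\paragraph{Part (a).} The agent plays the $g_i$ uniformly and independently. After $g_1\cdots g_i=w$, it draws $L_i,C_i,R_i$ with fresh randomness. Their means are the vectors of the solution at the left end, the midpoint and the right end of $I_w$; the block $C_n$ is arbitrary. Given the past, each check at a time $\tau_i$ with $i<n$ has mean zero. Each check at time $\tau_n$ whose pattern is matched has nonnegative mean. Since $L_0$ is independent of the dummy bits, \eqref{eq:tests} has the required form.

\paragraph{Part (b).} Fix an agent strategy, and sum over the unscaled checks:
\[
\delta=\sum_{(t,\mathsf p,f)}\E\Bigl[\mathbf 1[a\text{ matches }\mathsf p]\cdot\bigl(-\E[f\mid a_1,\dots,a_t]\bigr)^+\Bigr].
\]
Put $\eta=\Gamma\delta$ and $v_0=\E L_0$. For each check, the environment sets $\zeta_j=1$ where the conditional mean is negative, and $\zeta_j=0$ elsewhere. For the remaining test it uses the constant $\zeta$. By~\eqref{eq:tests}, this induces $\varphi_0(v_0)+\zeta\varphi_1(v_0)-(0,K\eta)$.

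It remains to extend $v_0$ to an $\eta$-solution. If $\delta>2^{-n-1}$, then $\eta\ge H$ and every extension works. Assume $\delta\le2^{-n-1}$, and write $w$ also for the event $g_1\cdots g_i=w$. The checks on $2g_{i+1}-1$ give $|\Prob(w1)-\Prob(w0)|\le\delta$. By induction, $\Prob(w)\ge2^{-i}-\delta\ge2^{-n-1}$. With $\delta'=2^{n+1}\delta$, every check $f$ at time $\tau_i$ whose pattern is matched by $w$ therefore has $\E[f\mid w]\ge-\delta'$.

Let $l_w,c_w,r_w$ be the conditional means of $L_i,C_i,R_i$ given $w$. In the maximum norm,
\[
|2\Prob(w0\mid w)-1|\le\delta'\qquad\text{and}\qquad\|2\Prob(w0\mid w)\,l_{w0}-l_w\|\le\delta'.
\]
So $\|l_{w0}-l_w\|\le2\delta'$. The same bound holds for $r_{w0}-c_w$, for $l_{w1}-c_w$, and for $r_{w1}-r_w$.

Put $v_{2^n}=\E R_0$. Each $k$ with $0<k<2^n$ is the midpoint of exactly one $I_w$, and we put $v_k=c_w$. By induction on $i$, the vectors $l_w$ and $r_w$ are within $2i\delta'$ of the vectors at the ends of $I_w$. If $k$ matches the pattern of a constraint $\ell$, the check at time $\tau_n$ now gives
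\[
\ell(v_k,v_{k+1})\ge-\delta'-2nH\delta'\ge-\eta .
\]
So the sequence is an $\eta$-solution. \qed

\subsection{Proof of Theorem~\ref{thm:hard}}
\label{app:hard}

\paragraph{The construction for (b).} Let $L\in\NEXP$ and let $\xi$ be a word. Take the data of a reflex point and put $m=-2\gamma s^*$. The premise of (R1) says that
\[
h(s,t):=(t-t^*)-m(s-s^*)+\gamma(s-s^*)^2>0.
\]
We choose integers $b\ge b_0$ and $J$ below, and write $\omega=\omega_b$ and $\kappa=2^{-J}$.

Run the program of Lemma~\ref{lem:comp} side by side with programs from Lemma~\ref{lem:const}. We use part (a) for $\omega^3y$, $\omega^3z$ and $\omega^5$. We use part (b), with $b+3$ in place of $b$, for $s^*$, $t^*$, $m$ and $my$. There is an integer $C=2^{O(b)}$ with the following property. In an $\eta$-solution, put $E=\omega^5+C\eta$. Then $\ap{s^*}$ and $\ap{t^*}$ have error at most $\kappa E$, and the other five outputs have error at most $E$.

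For $\zeta\in[-2,3]$ define
\begin{align*}
s(\zeta)&=\ap{s^*}+\kappa(\zeta-y),\\
t(\zeta)&=\ap{t^*}+\kappa\bigl(\zeta\ap m-\ap{my}+\zeta\ap{\omega^3y}-\ap{\omega^3z}+\ap{\omega^5}\bigr).
\end{align*}
Let $\bar p$ be the rational approximation of $(s^*,t^*)$ from Lemma~\ref{lem:const}. We can write
\[
(s(\zeta),t(\zeta))=\bar p+\kappa\bigl(\varphi_0(v_0)+\tfrac{\zeta+2}5\,\varphi_1(v_0)\bigr),
\]
where the coefficients of $\varphi_0,\varphi_1$ are bounded independently of $J$. Put $C_1=\lceil|m|\rceil+12$, and apply Lemma~\ref{lem:sim} with $K=K_0+C_1C$.

\paragraph{Parameters and rewards.} The labels are bounded by a number $B$ that does not depend on $J$, and $\log B\le\poly(|\xi|)+O(b)$. Take $J=\lceil\log_2B\rceil+O(1)$ so large that $\bar p+\kappa\Lambda\in U$ for every label $\Lambda$. Take the least $b\ge b_0$ with
\[
\omega\le\min\{\kappa,\ 2\gamma\kappa,\ 1/(2C_1)\}.
\]
Since $\log_2(1/\omega)=2^b$ and $J$ grows linearly in $b$, both $b$ and $J$ are polynomial in $|\xi|$.

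Give all transitions reward zero and append one step. From a state with label $\Lambda$, this step draws its reward from the rational law $\mu(\bar p+\kappa\Lambda)$, whatever the action. The RPOMDP is elementary and $Z$-valued. As $\mu$ is affine, the law of the return is $\mu(\bar p+\kappa\,\E\Lambda)$.

\paragraph{The case $\xi\in L$.} Take a solution with $z=y^2$ in which all seven outputs have error zero. Against the strategy of Lemma~\ref{lem:sim}(a), every law is $\mu(s,t)$ with $s=s(\zeta)$ and $t\ge t(\zeta)$ for some $\zeta$. Therefore
\[
\frac{h(s,t)}\kappa\ \ge\ \omega^5+\omega^3y(\zeta-y)+\gamma\kappa(\zeta-y)^2\ \ge\ \omega^5-\frac{\omega^6}{4\gamma\kappa}\ \ge\ \frac{\omega^5}2 .
\]
So $h(s,t)\ge\omega^7$ for every law that the environment can induce.

\paragraph{The case $\xi\notin L$.} Fix any agent strategy, and take the $\eta$-solution of Lemma~\ref{lem:sim}(b). The environment chooses $\zeta=y+(s^*-\ap{s^*})/\kappa$. This lies in $[-2,3]$ because $|s^*-\ap{s^*}|\le2\kappa$. Moreover $|\zeta-y|\le E$ and $s(\zeta)=s^*$. The induced law is $\mu(s^*,t)$ with $t=t(\zeta)-\kappa K\eta$. We have
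\begin{align*}
(\ap{t^*}-t^*)/\kappa&\le E, & \zeta\ap m-\ap{my}&\le(|m|+4)E,\\
\ap{\omega^5}&\le2E, & \zeta\ap{\omega^3y}-\ap{\omega^3z}&\le\omega^3(y^2-z)+5E.
\end{align*}
Lemma~\ref{lem:comp}(b) gives $y^2-z\le K_0\eta-\omega$. Hence
\[
\frac{t-t^*}\kappa\ \le\ -\omega^4+K_0\eta+C_1(\omega^5+C\eta)-K\eta\ =\ -\omega^4+C_1\omega^5\ \le\ -\frac{\omega^4}2 .
\]
So $t\le t^*-\omega^7$.

\paragraph{The value.} For small $\rho>0$, consider the points of $U$ that satisfy $h(s,t)\ge\rho$, or $s=s^*$ and $t\le t^*-\rho$. Let $f(\rho)$ be the minimum of $|\Psi\circ\mu-c|$ over this compact set. It is positive by (R1), (R2) and continuity. We have shown
\[
\xi\in L\ \Longrightarrow\ \Val\ge c+f(\omega^7),\qquad \xi\notin L\ \Longrightarrow\ \Val\le c-f(\omega^7).
\]
This is a reduction to both threshold problems. If $\Psi$ is semialgebraic, then so is $f$, provided we take $U$ with rational side length. Then (F1) gives $f(\omega^7)\ge\omega_{b+O(1)}$, so it is also a reduction to the gap problem.

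\paragraph{Part (a).} Let $L\in\EXP$, and use the last assertion of Lemma~\ref{lem:comp}. Proceed as above with $\varphi_1=0$, using only the second coordinate of the labels, and with the point
\[
\ap{t^*}+\kappa\ap{\omega^2}
\]
in place of $t(\zeta)$. Take $K=K_0+2C$ and $\omega\le\min\{\kappa,\frac18\}$. If $\xi\in L$, the agent guarantees $t\ge t^*+\kappa\omega^2$. If $\xi\notin L$, the environment can answer every strategy with a law $\mu(t)$ such that
\[
(t-t^*)/\kappa\le\omega^2+2E-K\eta=\omega^2+2\omega^5-K_0\eta\le-\omega/2 .
\]
We conclude as before, with $f(\rho)$ the minimum of $|\Psi\circ\mu-c|$ over $|t-t^*|\ge\rho$. \qed

\section{Proofs for Section~\ref{sec:land}}
\label{app:land}

Here ``exponential'' means at most $2^{\poly}$ in the length of the input.

\subsection{The set of achievable laws}

For an agent observation history $h$ and an action $a$, let $x(h,a)$ be the product of the probabilities that $\sigma$ gives to the actions along $h$ and then to $a$. This is well defined in a one-sided RPOMDP. These \emph{plans} form a polytope $\mathcal X$ of exponential dimension~\cite{KMS}. It is given by $x\ge0$ and the conditions that $\sum_ax(h,a)$ equals the entry for the preceding history and action, or $1$ at the start.

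For a history $\rho$ of length $N$, let $x(\rho)$ be the entry of $x$ for its last action, and put $\LL_\rho(x)=\{x(\rho)\,\dirac{\Tot_N(\rho)}\}$. For a shorter history ending in $s$, put
\begin{equation}
\label{eq:laws}
\LL_\rho(x)=\sum_{a\in A}\ \conv\bigcup_{v\in V_{s,a}}\ \sum_{s'}v(s')\,\LL_{\rho as'}(x),
\end{equation}
where the sums are Minkowski sums.

Then $\LL(x):=\LL_{s_0}(x)$ is the set of laws that the environment can induce. Indeed, the environment knows $\rho$ and $a$, so its choices after different histories are unrelated. Also, for convex sets $P_{s'}$, the union of the sets $\sum_{s'}p(s')P_{s'}$ over $p\in\conv(V)$ is the convex hull of their union over $p\in V$. The claim follows by backward induction. Note that against a fixed environment strategy, the law is a linear function of $x$.

\subsection{Proof of Lemma~\ref{lem:faces}}

Write $|P|$ for the number of nonempty faces of $P$, including $P$ itself. Let $\phi_d$ be the maximum of $|P|$ over the polytopes in $\R^d$ built by expressions of depth at most $D$. Then $\phi_0=1$.

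Let $P,Q$ be two such polytopes. Call a pair of faces $(F,G)$ \emph{compatible} if some linear functional has $F$ and $G$ as its sets of maximizers on $P$ and $Q$. The compatible pairs correspond bijectively to the faces $F+G$ of $P+Q$.

Suppose that $F$ is not a vertex. All functionals that select $F$ lie in the hyperplane orthogonal to a fixed segment in $F$. The faces of $Q$ selected by functionals in this hyperplane correspond to the faces of the projection of $Q$ onto it. Projection commutes with both operations, so there are at most $\phi_{d-1}$ of them. The same holds with $P$ and $Q$ exchanged.

Hence $P+Q$ has at most $k=(|P|+|Q|)\phi_{d-1}$ faces of positive dimension. Its graph is connected, so it has at most $k+1$ vertices. Thus there are at most $3k$ compatible pairs. Every face of $\conv(P\cup Q)$ is $F$, $G$ or $\conv(F\cup G)$ for a compatible pair. So either operation yields at most $9k\le18\phi_{d-1}\max\{|P|,|Q|\}$ faces.

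Induction on the depth gives $\phi_d\le(18\phi_{d-1})^D$, and therefore $\log\phi_d=O(D^d)$. \qed

\subsection{Proof of Theorem~\ref{thm:dich}}

The lower bounds follow from Lemma~\ref{lem:points}(a),(b) and Theorem~\ref{thm:hard}.

\paragraph{Evaluating a plan.} Unfold~\eqref{eq:laws}, move the scalar factors to the leaves, and split each operation into a balanced tree of binary ones. This gives an expression of polynomial depth in the fixed space $\R^Z$. By Lemma~\ref{lem:faces}, every subexpression has at most exponentially many vertices.

For a rational plan of exponential bit size, we compute these vertices bottom-up. We form pairwise sums or unions, and discard redundant points by linear programming. Each vertex is a sum of leaves, so it has exponential bit size. The procedure thus takes exponential time. By recording the choices made at the unions, we obtain for each vertex of $\LL(x)$ an environment strategy that induces it.

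\paragraph{Continuity.} Let $\Phi(x)=\min_{\mu\in\LL(x)}\Psi(\mu)$. By (F1), $\Psi$ is H\"older continuous. The law is linear in $x$, with at most exponential Lipschitz constant, uniformly over environment strategies. So $\Phi$ is continuous and $\Val=\max_{\mathcal X}\Phi$. Moreover, there is $\delta=2^{-2^{\poly}}$ such that $\|x-x'\|_\infty\le\delta$ implies $|\Phi(x)-\Phi(x')|\le\omega_b$.

Put $\mathcal X_c=\{x\in\mathcal X:\Phi(x)\ge c\}$. In a negative instance, $\mathcal X_c$ is empty. In a positive instance, it contains all plans within distance $\delta$ of an optimal plan $x^*$.

\paragraph{Membership in $\NEXP$.} In a positive instance, rounding the probabilities of an optimal strategy gives a plan in $\mathcal X_c$ of exponential bit size. Guess such a plan and compute the vertices of $\LL(x)$. By Carath\'eodory's theorem, it suffices to verify $\Psi\ge c$ on the convex hull of every $|Z|$-tuple of vertices. There are exponentially many tuples, and each is handled by (F2).

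\paragraph{Membership in $\EXP$.} Let $\Psi$ be quasi-concave. Then $\mathcal A=\{\mu\in\Delta(Z):\Psi(\mu)\ge c\}$ is compact and convex. So is $\mathcal X_c$, which is the intersection of $\mathcal X$ with linear preimages of $\mathcal A$.

We describe a separation oracle for $\mathcal X_c$. A point outside $\mathcal X$ violates one of its explicit constraints. For $x\in\mathcal X$, test whether all vertices of $\LL(x)$ lie in $\mathcal A$. If they do, then $x\in\mathcal X_c$. Otherwise some vertex $\nu$, induced by a strategy $\pi$, lies outside $\mathcal A$. By (F2), we find a rational affine function that is positive on $\mathcal A$ and negative at $\nu$. Composing it with the linear map from plans to laws against $\pi$ separates $x$ from $\mathcal X_c$.

After eliminating one action per history, $\mathcal X$ is a full-dimensional polytope with $0/1$ vertices in some $\R^k$, where $k$ is exponential. Its volume is at least $1/k!$. In a positive instance, $\mathcal X_c$ contains $x^*+\delta(\mathcal X-x^*)$, so its volume is at least $\delta^k/k!$. The ellipsoid method~\cite[Theorem~3.2.1]{GLS} distinguishes this case from $\mathcal X_c=\emptyset$. Its number of oracle calls and their bit size are polynomial in $k$ and $\log(1/\delta)$. \qed

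\subsection{Proof of Corollary~\ref{cor:spectral}}

The measure is tame on $Z=\{0,1,2,3\}$. For $j\in\{1,2\}$, choose $p_j$ with $h(p_j)=j/3$; then $p_1<p_2$. The laws $\dirac j$ and $(1-p_j)\dirac0+p_j\dirac3$ both have value $j$. Their midpoint has value
\[
j\,h\bigl(\tfrac{1+p_j}2\bigr)+(3-j)\,h\bigl(\tfrac{p_j}2\bigr).
\]
By convexity this is at most $j$, with equality only if $h$ is affine on $[0,p_j]$ and on $[p_j,1]$. Quasi-concavity would thus make $h$ affine on the overlapping intervals $[0,p_2]$ and $[p_1,1]$. Then $h$ is the identity and the measure is $\E$. In every other case, Theorem~\ref{thm:dich} gives the claim. \qed

\subsection{Proof of Theorem~\ref{thm:four}}

The lower bounds follow from Lemma~\ref{lem:points}(c) and Theorem~\ref{thm:hard}.

\paragraph{Expectation.} For a real function $u$ on the returns, let $G(u)=\max_x\min_{\mu\in\LL(x)}\int u\,d\mu$. By~\eqref{eq:laws}, $G(u)$ is the maximum of $Y_{s_0}$ subject to $x\in\mathcal X$ and
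\begin{equation}
\label{eq:lp}
\begin{aligned}
Y_\rho&=x(\rho)\,u(\Tot_N(\rho))&&\text{for $\rho$ of length $N$},\\
Y_\rho&=\textstyle\sum_aY_{\rho a},\qquad Y_{\rho a}\le\sum_{s'}v(s')\,Y_{\rho as'}&&\text{for shorter $\rho$ ending in $s$, $a\in A$, $v\in V_{s,a}$}.
\end{aligned}
\end{equation}
This linear program has exponential size. Taking $u$ to be the identity settles the expectation.

\paragraph{Entropic risk.} Take $u(X)=\operatorname{sgn}(\theta)(e^{\theta(X-c)}-1)$. Then $\Val-c$ has the sign of $G(u)$. The numbers $\theta(\Tot_N(\rho)-c)$ have a common denominator $D$ of exponential magnitude. So the coefficients of~\eqref{eq:lp} are Laurent polynomials of exponential degree in $\tau=e^{1/D}$.

Let the \emph{length} of a polynomial be the sum of the absolute values of its coefficients. Cramer's rule at an optimal basic solution gives $G(u)=P(\tau)/P_1(\tau)$ with integer polynomials $P,P_1$. Their degrees are at most $k$ and their lengths at most $\ell\ge3$, where $k$ and $\log\ell$ are exponential.

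We use the following bound of Nesterenko and Waldschmidt~\cite[Theorem~4]{NW}. A nonzero integer polynomial $Q$ of degree at most $k$ and length at most $\ell'\ge3$ satisfies
\[
|Q(e)|\ge\exp\bigl(-1.3\cdot10^5\,k^2(\log\ell'+k)\bigr).
\]
If $P\ne0$, define $Q$ by $Q(T^D)=\prod_{\chi^D=1}P(\chi T)$. It is a nonzero integer polynomial of degree at most $k$ and length at most $\ell^D$. Also $|P(\tau)|\ge|Q(e)|/(\ell e^k)^{D-1}$ and $|P_1(\tau)|\le\ell e^k$. Hence either $G(u)=0$, or $|G(u)|\ge\delta$ for a computable $\delta=2^{-2^{\poly}}$.

The function $G$ is $1$-Lipschitz for the maximum norm. Approximate the values of $u$ by rationals to within $\delta/4$, and solve~\eqref{eq:lp}. This determines the sign of $G(u)$ in exponential time.

\paragraph{Mean-variance and CVaR.} Let $I$ be the convex hull of the possible returns. Both measures have the form $\Psi(\mu)=\max_{q\in I}\int u_q\,d\mu$, where
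\[
u_q(X)=X-\lambda(X-q)^2\qquad\text{or}\qquad u_q(X)=q-\tfrac1\alpha(q-X)^+ .
\]
The integral is continuous, concave in $q$ and linear in $\mu$. The set $\LL(x)$ is compact and convex. The minimax theorem, applied for each $x$, gives
\[
\Val=\max_x\max_{q\in I}\min_{\mu\in\LL(x)}\int u_q\,d\mu=\max_{q\in I}G(u_q).
\]

Between two consecutive returns, the coefficients of~\eqref{eq:lp} are polynomials of degree at most two in $q$. Put the program in standard form. Guess such a closed interval, and the rows and columns of a square submatrix that determines a basic solution. By Cramer's rule, this solution consists of rational functions of $q$, which we can compute in exponential time.

Accept if, for some $q$ in the interval, the submatrix is nonsingular, the basic solution is feasible, and its objective value is at least $c$. For the strict problem, require a value greater than $c$. These are sign conditions on univariate polynomials, so they can be decided in time polynomial in their size~\cite{BPR}. Acceptance certifies the threshold. Conversely, an optimal $q$ and an optimal basic solution for it give an accepting guess whenever the threshold is met. \qed

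\subsection{Proof of Proposition~\ref{prop:role}}

\emph{(a)} We follow the argument of~\cite{Brice}. Without uncertainty, the achievable laws form the convex hull of the laws of deterministic strategies. By Carath\'eodory's theorem, an optimal law is a mixture of $|Z|$ of them. Each of these has polynomial bit size. It can be generated in polynomial space, by guessing the strategy depth-first and summing over the state sequences at each leaf. By (F2), we can then test whether some mixture of the $|Z|$ laws meets the threshold. Savitch's theorem removes the nondeterminism.

\emph{(b)} Let $L\in\NEXP$. Add to the program of Lemma~\ref{lem:comp} a coordinate $\tilde y$, with the equation $\tilde y=y$ in $v_0$. In the RPOMDP of Appendix~\ref{app:sim}, let the agent observe only the time until the end of the block $R_0$. This only removes agent strategies, and it keeps those used for Lemma~\ref{lem:sim}(a). So both parts of that lemma remain valid.

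The bits of $L_0$ are now independent under every strategy. The product of the bits for $y$ and $\tilde y$ therefore has mean $y\tilde y$, and we add this monomial to the second coordinate of $f_0$. Repeat the proof of Theorem~\ref{thm:hard}(a) with $K=K_0+2C+1$ and the point
\[
\ap{t^*}+\kappa\bigl(y\tilde y-z+\ap{\omega^2}\bigr).
\]
If $\xi\in L$, the agent guarantees $t\ge t^*+\kappa\omega^2$. If $\xi\notin L$, then $y\tilde y-z\le(K_0+1)\eta-\omega$. So the environment achieves $(t-t^*)/\kappa\le-\omega+\omega^2+2\omega^5\le-\omega/2$. \qed

\end{document}
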